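# Data Length versus Min-Max Cost for LPV Systems with Unknown Full-Block Scheduling Signal

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper quantifies how much offline data is needed for min-max control of a linear parameter-varying (LPV) system whose scheduling signal is never measured. The signal is an unstructured $n\times n$ matrix that multiplies the state and has spectral norm at most $\sigma<1/2$. For any plant, if the offline signal keeps a fixed distance from this bound, every causal controller has a worst-case cost exponential in $n$ unless the data length $T$ is exponential in $n$. We prove matching upper bounds as $n\to\infty$ for plants with identity input matrix and bounded state matrix, when the sampled states can be chosen. In this setting, the optimal cost has the same explicit exponential rate for every subexponential $T\ge n$. It is exponential below the threshold $T=\big((1-\sigma)/\sqrt{1-2\sigma}\big)^{n+o(n)}$ and bounded above it. For $\sigma\le1/5$, we determine the rate at all intermediate data lengths up to replacing $\sigma$ by $\sigma+2\sigma^2$.

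## I. Introduction

Data-driven control of LPV systems usually relies on a recorded scheduling signal [1], [2]. Xie, Berberich, Brändle and Allgöwer [3] removed this requirement. Their min-max model predictive control (MPC) scheme uses input-state data and a bound on the scheduling signal. If its semidefinite program (SDP) is initially feasible, it guarantees a cost bound, stability and constraint satisfaction. Related schemes use online data [4], [5] or integral quadratic constraints [6]. These results are sufficient conditions. They leave open how much a better relaxation, a better experiment or online adaptation could achieve.

Several related limits are known. Worst-case identification of impulse responses needs exponentially many samples [7], [8], with a sharp exponent given in [7]. This does not bound the cost of a controller that keeps learning. Chen and Hazan [9] prove that controlling an unknown system has a cost exponential in $n$, but in their noise-free construction $n$ offline samples would reveal the state matrix. Chen, Ghai, Hazan and Megretski [10] treat fully actuated plants under a wider class of state-proportional disturbances. They obtain an exponential gain at disturbance level $O(1/\sqrt n)$ by exploring a basis, and they tolerate a constant level by exploring a net of the sphere. Ho [11] finds the exact minimax peak for a scalar plant with additive disturbances. Lower bounds for stochastic noise appear in [12], [13]. To our knowledge, the trade-off between offline data length and worst-case closed-loop cost has not been determined for unknown scheduling signals.

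We study this trade-off for a full-block scheduling signal of norm at most $\sigma<1/2$ acting on the state. We first prove a non-asymptotic lower bound for every plant, initial state and causal controller. It applies whenever the offline scheduling signal stays strictly inside its bound. We then consider plants with identity input matrix and bounded state matrix, and experiments that choose the sampled states. For these, the optimal worst-case cost behaves as follows.

- For $n\le T\le e^{o(n)}$, it equals $e^{n\psi_0+o(n)}$, where $\psi_0=\max_{0<\kappa<1}2\kappa\ln(\sigma+\sigma/\sqrt\kappa)$.
- For $T=e^{\tau n}$, it is exponential if $\tau<\tau^\star$ and bounded if $\tau>\tau^\star$, where $\tau^\star=\ln\big((1-\sigma)/\sqrt{1-2\sigma}\big)$.
- For $\sigma\le1/5$ and every $\tau$, its exponential rate is determined within $16\sigma^3$. For comparison, $\psi_0\sim\sigma^2/e$ as $\sigma\to0$.

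With a recorded scheduling signal, $n$ samples give a cost independent of $n$ for the same plants. The exponential growth is therefore caused by the feature that distinguishes [3] from earlier work.

Section II defines the problem. Section III contains the lower bound and its consequences for [3]. Section IV constructs the matching experiments and controllers. Section V evaluates the bounds, and Section VI states what remains open.

*Notation:* We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. Projectors are orthogonal. For $k\ge1$, $\|E\|_{(k)}$ is the root mean square of the $k$ largest singular values of $E$, padded with zeros if $k>n$. The binary relative entropy is
$$\mathrm{kl}(\kappa,s)=\kappa\ln\frac\kappa s+(1-\kappa)\ln\frac{1-\kappa}{1-s}.$$
Asymptotic notation refers to $n\to\infty$ with the other parameters fixed, unless stated otherwise.

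## II. Problem Setup

The plant is
$$x_{t+1}=A_sx_t+Bu_t+\Delta_tx_t,\tag{1}$$
with state $x_t\in\mathbb R^n$, $n\ge3$, and input $u_t\in\mathbb R^{n_u}$. The matrix $A_s$ and the scheduling signal $\Delta_t\in\mathbb R^{n\times n}$ are unknown. We let the designer know $B$, which only strengthens a lower bound.

**Assumption 1.** Offline and online, the scheduling signal has spectral norm at most $\sigma$, where $\sigma\in(0,1/2)$ is known.

This is the system class of [3] with $C=I$, $D=0$ and $G=\mathrm{diag}(I,-\sigma^{-2}I)$.

The data consist of $T$ transitions $(x_i^d,u_i^d,x_i^+)$ from one or several trajectories. Transitions with $x_i^d=0$ say nothing about $A_s$ and are discarded. Setting $z_i=x_i^d/\|x_i^d\|$ and $y_i=(x_i^+-Bu_i^d)/\|x_i^d\|$ gives
$$y_i=(A_s+\Delta_i^d)z_i,\qquad\|z_i\|=1,\qquad i=1,\dots,T.$$
Every vector of norm at most $\sigma$ equals $\Delta z_i$ for some $\|\Delta\|\le\sigma$. Hence the state matrices that can produce these data form the set
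$$\Sigma=\{A:\|y_i-Az_i\|\le\sigma\text{ for all }i\}.\tag{2}$$

A *causal controller* is any deterministic rule that computes $u_t$ from the data and $x_0,\dots,x_t$. It may be nonlinear and adaptive. Its cost is
$$J=\sum_{t=0}^\infty\big(\|x_t\|^2+\|u_t\|^2\big).$$

The lower bound needs no further condition on the plant. To show that it is sharp, we use the following class.

**Assumption 2.** We have $B=I$ and $\|A_s\|\le M$, where $M\ge2$ is known and independent of $n$. The experiment may choose each unit vector $z_i$ as a function of the earlier samples.

Under Assumptions 1 and 2, define
$$J_n(T)=\inf\ \sup\ J.\tag{3}$$
The infimum is over experiments with at most $T$ samples and over causal controllers. The supremum is over $\|A_s\|\le M$, $\|x_0\|=1$ and all admissible offline and online scheduling signals. The experiment itself is not charged.

**Remark 1.** If $\Delta_i^d$ were recorded, $n$ samples would determine $A_s$. The feedback $u_t=-A_sx_t$ would then give $J\le(1+M^2)/(1-\sigma^2)$ for $\|x_0\|=1$ in every dimension.

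## III. Lower Bound for All Causal Controllers

We begin by finding a subspace that all samples excite only weakly. Hiding a single direction in this way is a standard device in convex geometry, see, e.g., [14]. The tail estimate below is that of [15].

**Lemma 1.** Let $1\le k<n$ and $k/n<s<1$, and suppose that
$$2T<\exp\big(\tfrac n2\,\mathrm{kl}(k/n,s)\big).\tag{4}$$
For any unit vectors $z_1,\dots,z_T$ and any $x_0\ne0$, there is a projector $P$ of rank $k$ with $\|Pz_i\|^2\le s$ for all $i$ and $\|Px_0\|\ge\|x_0\|/(2\sqrt n)$.

*Proof.* Let $P$ project onto the span of a uniformly random orthonormal $k$-tuple, and put $\kappa=k/n$. Then $\|Pz_i\|^2$ is distributed as $X/(X+Y)$, where $X$ and $Y$ are independent chi-square variables with $k$ and $n-k$ degrees of freedom. With $\theta=(s-\kappa)/(s(1-s))$, Markov's inequality gives
$$\Pr(\|Pz_i\|^2>s)\le\mathbb E\,e^{\theta((1-s)X-sY)/2}=\Big(\frac\kappa s\Big)^{-k/2}\Big(\frac{1-\kappa}{1-s}\Big)^{-(n-k)/2}=e^{-\frac n2\mathrm{kl}(\kappa,s)}.$$
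By (4) and a union bound, the first requirement fails with probability less than $1/2$.

The first vector $v$ of the tuple is uniform on the sphere. For $n\ge3$, the density of $v^\top x_0/\|x_0\|$ is at most $\sqrt{n/(2\pi)}$. Since $\|Px_0\|\ge|v^\top x_0|$, the second requirement fails with probability at most $1/\sqrt{2\pi}<1/2$. ∎

On this subspace, the data cannot exclude any orthogonal map of a certain gain. The next theorem selects such a map against the controller, following the step-by-step construction of [9, App. E]. The online scheduling signal is then aligned with it.

**Theorem 1.** Let Assumption 1 hold, and let $A_s$ and $B$ be arbitrary. Suppose that the data were generated with $\|\Delta_i^d\|\le\sigma_0<\sigma$, and that $k$, $s$ and $T$ are as in Lemma 1. Put $a=(\sigma-\sigma_0)/\sqrt s$. For every $x_0\neq0$ and every causal controller, there are $A\in\Sigma$ with $\|A-A_s\|\le a$ and a constant admissible online scheduling signal such that the closed loop with state matrix $A$ satisfies
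$$\|x_k\|\ge\frac{(\sigma+a)^k}{2\sqrt n}\,\|x_0\|.\tag{5}$$
For all $x_0$ in some $k$-dimensional subspace, the factor $2\sqrt n$ can be omitted.

*Proof.* Take $P$ from Lemma 1 and let $\mathcal S$ be its range. If $O^\top O=OO^\top=P$, then
$$\|y_i-(A_s+aO)z_i\|\le\sigma_0+a\|Pz_i\|\le\sigma.$$
Thus $A=A_s+aO$ belongs to $\Sigma$ for every such $O$. With $\Delta_t=\sigma O$ and $g=\sigma+a$, the dynamics are
$$x_{t+1}=A_sx_t+Bu_t+gOx_t.\tag{6}$$
We construct an orthonormal basis $q_0,\dots,q_{k-1}$ of $\mathcal S$ and a vector $q_k=\pm q_0$, and then set $O=\sum_{j<k}q_{j+1}q_j^\top$.

Start with $q_0=Px_0/\|Px_0\|$. Suppose that $q_0,\dots,q_t$ and $x_0,\dots,x_t$ have been defined for some $t<k$, with
$$Px_t\in\mathrm{span}(q_0,\dots,q_t),\qquad q_t^\top x_t\ge g^t\|Px_0\|.\tag{7}$$
The controller now determines $u_t$, and hence
$$h_t=A_sx_t+Bu_t+g\sum_{j<t}(q_j^\top x_t)\,q_{j+1}.$$

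If $t<k-1$, let $q_{t+1}$ be the normalized component of $Ph_t$ orthogonal to $q_0,\dots,q_t$. If this component vanishes, take any unit vector of $\mathcal S$ orthogonal to them. If $t=k-1$, choose $q_k=\pm q_0$ with $q_k^\top h_t\ge0$. In all cases $q_{t+1}^\top h_t\ge0$, so
$$x_{t+1}=h_t+g\,(q_t^\top x_t)\,q_{t+1}$$
satisfies (7) at time $t+1$.

By the first part of (7), the final matrix $O$ obeys $Ox_t=\sum_{j\le t}(q_j^\top x_t)q_{j+1}$ for all $t<k$. The constructed sequence is therefore the closed-loop trajectory of (6), and $\|x_k\|\ge g^k\|Px_0\|$. Lemma 1 gives (5). Keeping $P$ fixed and starting in $\mathcal S$ gives the last claim. ∎

For fixed $\sigma_0<\sigma$, choose $s$ so small that $g>1$, and take $k=\lfloor sn/2\rfloor$. Then (4) permits exponentially many samples, while (5) forces exponential amplification.

**Remark 2.** Under its hypotheses, Theorem 1 limits every refinement of [3] that keeps the guarantees for all consistent systems.

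- Any certified cost bound is at least $g^{2k}\|x_0\|^2/(4n)$.
- The constraint $\|x_t\|\le1$ can be guaranteed only if $\|x_0\|\le2\sqrt n\,g^{-k}$.
- If $g\ge1$, the SDP of [3] is infeasible. By [3, (25)], feasibility would make both matrices $A_s+BF\pm gP$ strict contractions in one norm, where $F$ is the resulting gain. Half their difference, $gP$, would then be a strict contraction too, which is impossible.

The first two statements also cover schemes that estimate the scheduling signal from input-state measurements, a direction suggested in [3].

**Remark 3.** For $\sigma>1/2$, no data length gives a dimension-free cost. Indeed, if $\sigma_0=0$, the same proof with $P=I$, $k=n$ and $a=\sigma$ yields $\|x_n\|\ge(2\sigma)^n\|x_0\|$ for every $T$.

## IV. Matching Experiments and Controllers

Assumptions 1 and 2 hold throughout this section. Section IV-A bounds the closed-loop cost by the singular values of the initial model error. Section IV-B designs an experiment that controls these singular values. Section IV-C combines both with Theorem 1.

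### A. Online adaptation

We use certainty-equivalent control with a variant of the classical dead-zone projection update [16].

**Algorithm 1** (input: an estimate $\hat A_0$). At each time $t$:

1. Apply $u_t=-\hat A_tx_t$ and measure $x_{t+1}$.
2. If $\|x_{t+1}\|\le\frac34\|x_t\|$, keep $\hat A_{t+1}=\hat A_t$.
3. Otherwise set $\hat A_{t+1}=\hat A_t+a_tp_tq_t^\top$, where
$$q_t=\frac{x_t}{\|x_t\|},\qquad p_t=\frac{x_{t+1}}{\|x_{t+1}\|},\qquad a_t=\frac{\|x_{t+1}\|}{\|x_t\|}-\sigma.$$

The usual analysis charges all updates to the Frobenius norm of the initial error. We need the finer fact that $k$ updates can be charged to its $k$ largest singular values.

**Lemma 2.** Let $E=A_s-\hat A_0$ and
$$\Gamma(E)=\max\Big\{1,\ \sup_{k\ge1}\big(\sigma+\|E\|_{(k)}\big)^{2k}\Big\}.$$
For every admissible scheduling signal, Algorithm 1 satisfies
$$J\le3(M+2)^2\big(1+16\|E\|_F^2\big)\,\Gamma(E)\,\|x_0\|^2.\tag{8}$$

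*Proof.* With $E_t=A_s-\hat A_t$, we have $x_{t+1}=(E_t+\Delta_t)x_t$. At an update, this implies $p_t^\top E_tq_t\ge a_t>1/4$.

Let $t_1,\dots,t_k$ be the first $k$ update times, and let $P$ project onto $\mathrm{span}(p_{t_1},\dots,p_{t_k})$. At each of these times,
$$\|PE_{t+1}\|_F^2=\|PE_t\|_F^2-2a_t\,p_t^\top E_tq_t+a_t^2\le\|PE_t\|_F^2-a_t^2.$$
Since $P$ has rank at most $k$, summation gives
$$\sum_{j=1}^ka_{t_j}^2\le\|PE\|_F^2\le k\|E\|_{(k)}^2.$$
In particular, there are at most $16\|E\|_F^2$ updates.

The geometric mean is at most the arithmetic mean, which is at most the root mean square. Hence
$$\prod_{j\le k}(\sigma+a_{t_j})\le\big(\sigma+\|E\|_{(k)}\big)^k.$$
It follows that $\|x_t\|^2\le\Gamma(E)\|x_0\|^2$ initially and right after each update. Between updates, $\|x_t\|^2$ contracts by at least the factor $9/16$ per step. Therefore
$$\sum_t\|x_t\|^2\le\tfrac{16}7\big(1+16\|E\|_F^2\big)\Gamma(E)\|x_0\|^2.$$
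Finally, $u_t=x_{t+1}-(A_s+\Delta_t)x_t$ gives $\sum_t\|u_t\|^2\le(M+\frac32)^2\sum_t\|x_t\|^2$, and (8) follows. ∎

### B. Experiment design

Using an arbitrary consistent matrix as $\hat A_0$ can lose a factor of two in the model error. Even when all $y_i$ vanish, $\Sigma$ contains both $aO$ and $-aO$. This factor would change the exponential rate. We reduce it to $1+2\sigma$ with an adaptive experiment.

In this subsection, let $\sigma\le1/5$ and define
$$\tilde\sigma=\sigma+2\sigma^2,\qquad b=(7\sigma/4)^2,\qquad m=1+\lceil b^{-1/2}\rceil,\qquad c^2=\frac m{m-1}\big(1+(m-1)b\big).$$
These constants satisfy
$$c^2\le1+2\sqrt b+2b<(1+2\sigma)^2,\qquad\sigma+\frac{\tilde\sigma}{\sqrt b}=\frac{4+15\sigma}7\le1.\tag{9}$$
Fix $0<\tau_1<\tau_2$ and put $\delta=e^{-\tau_2n}$. Fix any $\varepsilon\in(0,b)$ with $c(\sigma+\varepsilon)+\varepsilon<\tilde\sigma$, which is possible by (9).

We measure the model error in the norm
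$$\nu(E)=\max_{W\in\mathcal W}\|EW^{1/2}\|_F,$$
where $\mathcal W$ is the set of symmetric matrices with
$$\operatorname{tr}W=1,\qquad(1-b)I\preceq nW\preceq\varepsilon^{-1}I,\qquad\ln\det(nW)\ge-2\tau_1n.\tag{10}$$
The set $\mathcal W$ is compact and contains $I/n$, and $\nu(E)\le\|E\|$.

Let $\mu$ be a finitely supported distribution on $\{A:\|A\|\le M\}$. We call $\mu$ *unsplittable* if for every unit vector $z$ there is a vector $y$ with
$$\mu\{A:\|Az-y\|>\sigma+\varepsilon\}\le\delta.$$
In words, no single sample is certain to eliminate more than a fraction $\delta$ of the candidate models. The next lemma shows that such a distribution is concentrated around its mean.

**Lemma 3.** If $\mu$ is unsplittable with mean $\bar A$, then
$$\mathbb E_\mu\,\nu(A-\bar A)\le\rho_n,$$
where $\rho_n$ does not depend on $\mu$ and $\rho_n\to c(\sigma+\varepsilon)$.

*Proof.* We construct one random vector $z$ that excites $m$ independent candidates at once, and we bound the spread of their responses from both sides.

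Draw $A_1,\dots,A_m$ independently from $\mu$, and put $E_j=A_j-\bar A$. Let $W_j\in\mathcal W$ attain $\nu(E_j)$, chosen as a fixed function of $A_j$. Given these matrices, draw independent vectors
$$w_0\sim\mathcal N\big(0,\tfrac{1-b}nI\big),\qquad w_j\sim\mathcal N\big(0,W_j-\tfrac{1-b}nI\big),\quad j=1,\dots,m.$$
Set $z=w_0+\dots+w_m$ and
$$V=\min_y\sum_{j=1}^m\|A_jz-y\|^2=\sum_{j=1}^m\|E_jz\|^2-\frac1m\Big\|\sum_{j=1}^mE_jz\Big\|^2.$$

*Lower bound on $\mathbb EV$.* The conditional covariance $K$ of $z$ has trace $1+(m-1)b$ and satisfies $K\succeq W_j$ for all $j$. Hence
$$\mathbb E\|E_jz\|^2\ge v:=\mathbb E_\mu\,\nu(A-\bar A)^2.$$
The matrix $K$ is a sum of terms that each depend on at most one $A_l$. The $E_j$ are independent and centered, so $\mathbb E\operatorname{tr}(E_iKE_j^\top)=0$ for $i\ne j$. Therefore
$$\mathbb EV\ge(m-1)v.\tag{11}$$

*Upper bound on $\mathbb EV$.* Enumerate the subsets of the support of $\mu$. Let $S(z)$ be the first subset of mass at least $1-\delta$ whose responses $Az$ lie in a closed ball of radius $(\sigma+\varepsilon)\|z\|$. It exists because $\mu$ is unsplittable.

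To bound $\Pr(A_1\notin S(z))$, condition on $w_2+\dots+w_m$. This sum is independent of the pair $(A_1,\zeta)$, where $\zeta=w_0+w_1$. Given $A_1$, we have $\zeta\sim\mathcal N(0,W_1)$.

Compare this with the reference law under which $\zeta\sim\mathcal N(0,I/n)$ is independent of $A_1$. Under the reference law, the event $A_1\notin S(z)$ has probability at most $\delta$. The log-likelihood ratio of the actual law to the reference law is
$$\Lambda=-\tfrac12\ln\det(nW_1)+\tfrac12\xi^\top(nW_1-I)\xi,\qquad\xi=W_1^{-1/2}\zeta.$$
By (10), the first term is at most $\tau_1n$. Under the actual law, $\xi$ is standard normal given $A_1$. The second term thus has conditional mean zero and conditional variance $\frac12\|nW_1-I\|_F^2\le n/(2\varepsilon)$. Splitting at $\Lambda=\tau_1n+n^{2/3}$ and using Chebyshev's inequality gives
$$\Pr(A_1\notin S(z))\le\eta_n:=\delta e^{\tau_1n+n^{2/3}}+\frac1{2\varepsilon n^{1/3}}\longrightarrow0.$$
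By symmetry, the same bound holds for each $A_j$.

If all $A_j$ belong to $S(z)$, then $V\le m(\sigma+\varepsilon)^2\|z\|^2$. In any case, $V\le mM^2\|z\|^2$. Since $\mathbb E\|z\|^4\le3(1+(m-1)b)^2$, the Cauchy–Schwarz inequality yields
$$\mathbb EV\le m\big(1+(m-1)b\big)\Big((\sigma+\varepsilon)^2+M^2\sqrt{3m\eta_n}\Big).$$
Together with (11), this gives
$$v\le\rho_n^2:=c^2\Big((\sigma+\varepsilon)^2+M^2\sqrt{3m\eta_n}\Big).$$
The claim follows from Jensen's inequality. ∎

To turn this average bound into a guarantee for the true plant, we combine the halving strategy of query learning [17] with multiplicative weights [18]. Let $\mathcal H\subset\{A:\|A\|\le M\}$ be an $\varepsilon$-net of this ball in the spectral norm. By the standard volume bound, we can take $|\mathcal H|\le(1+2M/\varepsilon)^{n^2}$.

**Algorithm 2.** Give each $H\in\mathcal H$ weight one, and let $\mu$ always denote the normalized current weights. Repeat the following until $n^4$ means have been recorded.

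1. If $\mu$ is not unsplittable, sample at a unit vector $z$ that violates the definition. With $y$ the response, set the weight of every $H$ with $\|Hz-y\|>\sigma+\varepsilon$ to zero.
2. Otherwise, record the mean $\bar A$ of $\mu$ and multiply the weight of each $H$ by $\exp(\nu(H-\bar A)/n)$.

Return the average $\hat A_0$ of the recorded means.

**Lemma 4.** For all sufficiently large $n$, every $\|A_s\|\le M$ and every admissible offline scheduling signal, Algorithm 2 takes $O(n^3e^{\tau_2n})$ samples and returns $\hat A_0$ with $\nu(A_s-\hat A_0)\le\tilde\sigma$.

*Proof.* Choose $H_s\in\mathcal H$ with $\|H_s-A_s\|\le\varepsilon$. It is never eliminated, so its weight is always at least one.

Step 1 multiplies the total weight by at most $1-\delta$, whatever the response. For Step 2, note that $\nu(H-\bar A)\le2M$ and that $e^x\le1+x+x^2$ on $[0,1]$. For $n\ge2M$, Lemma 3 then shows that the total weight grows by at most the factor $\exp(\rho_n/n+4M^2/n^2)$.

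After $T'$ samples, the logarithm of the total weight is therefore at most
$$\ln|\mathcal H|+n^3\rho_n+4M^2n^2-\delta T'=n^3\rho_n+O(n^2)-\delta T'.\tag{12}$$
This quantity must be nonnegative. Hence $T'=O(n^3/\delta)$, and the algorithm stops.

At termination, the logarithm of the weight of $H_s$ is $\frac1n\sum_l\nu(H_s-\bar A_l)$, where the $\bar A_l$ are the recorded means. By (12) and convexity of $\nu$,
$$\nu(H_s-\hat A_0)\le n^{-4}\sum_l\nu(H_s-\bar A_l)\le\rho_n+O(1/n).$$
Thus $\nu(A_s-\hat A_0)\le c(\sigma+\varepsilon)+\varepsilon+o(1)$, which is at most $\tilde\sigma$ for large $n$. ∎

### C. Trade-off between data length and cost

For $\tau\ge0$ and $\kappa\in[0,1)$, let $s_\tau(\kappa)$ be the unique $s\in[\kappa,1)$ with $\mathrm{kl}(\kappa,s)=2\tau$. Define
$$\psi(\sigma,\tau)=\sup_{0<\kappa<1}2\kappa\ln\Big(\sigma+\frac\sigma{\sqrt{s_\tau(\kappa)}}\Big),\qquad\tau^\star=\ln\frac{1-\sigma}{\sqrt{1-2\sigma}}.\tag{13}$$

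The function $s_\tau(\kappa)$ is jointly continuous and increasing in $\kappa$, with $s_0(\kappa)=\kappa$ and $s_\tau(0)=1-e^{-2\tau}$. Since $\kappa\le s_\tau(\kappa)\le1$, the objective in (13) extends continuously to $\kappa\in[0,1]$ and vanishes at $\kappa=0$. So $\psi$ is continuous and nonnegative. It is positive exactly when $1-e^{-2\tau}<\sigma^2/(1-\sigma)^2$, that is, when $\tau<\tau^\star$.

We can now state the main result.

**Theorem 2.** Let Assumptions 1 and 2 hold. Let $T_n\ge n$ and $\frac1n\ln T_n\to\tau\in[0,\infty)$. Then:

1. $\liminf\frac1n\ln J_n(T_n)\ge\psi(\sigma,\tau)$, which is positive for $\tau<\tau^\star$.
2. If $\tau=0$, then $\lim\frac1n\ln J_n(T_n)=\psi(\sigma,0)$. This rate is attained by $n$ samples and Algorithm 1.
3. If $\tau>\tau^\star$, then $J_n(T_n)$ is bounded in $n$.
4. If $\sigma\le1/5$, then
$$\limsup\tfrac1n\ln J_n(T_n)\le\psi(\sigma+2\sigma^2,\tau)\le\psi(\sigma,\tau)+16\sigma^3.$$

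*Proof.* (1) Fix $\kappa\in(0,1)$ and $s\in(s_\tau(\kappa),1)$, so that $\mathrm{kl}(\kappa,s)>2\tau$. Put $a=\sigma/\sqrt s$. It suffices to bound the lower limit from below by $2\kappa\ln(\sigma+a)$.

We may assume $a\le2$. Otherwise multiply $\kappa$ and $s$ by $a^2/4$, which changes $a$ to $2$. This does not decrease $\mathrm{kl}$, which is jointly convex and vanishes at the origin. Nor does it decrease $\kappa\ln(\sigma+a)$, because $\ln(\sigma+a)/a^2$ is decreasing for $a\ge2$.

Given an experiment and a controller, answer every sample with $y_i=0$. These are the data of the zero state matrix with $\sigma_0=0$. For large $n$, condition (4) holds with $k=\lfloor\kappa n\rfloor$. Theorem 1 then provides $A\in\Sigma$ with $\|A\|\le2\le M$, a unit initial state and an online scheduling signal for which $J\ge(\sigma+a)^{2k}$.

Since $A\in\Sigma$, the plant $A$ produces exactly these data under an admissible offline scheduling signal. It is therefore included in the supremum in (3).

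(2) Sample the standard basis and take $\hat A_0=[y_1\ \cdots\ y_n]$. The error $E=A_s-\hat A_0$ satisfies $\|E\|_F^2\le\sigma^2n$, so $\|E\|_{(k)}\le\sigma\sqrt{n/k}$.

The terms of $\Gamma(E)$ with $k<n$ are at most $e^{n\psi(\sigma,0)}$. Those with $k\ge n$ are at most $(2\sigma)^{2k}<1$. Lemma 2 gives
$$J_n(T_n)\le J_n(n)\le3(M+2)^2(1+4n)\,e^{n\psi(\sigma,0)},\tag{14}$$
which matches part (1).

(3) We use the sphere-covering theorem [19]. For fixed $r\in(0,1)$, it provides $(1-r^2)^{-n/2}e^{o(n)}$ unit vectors $z_i$ such that $\max_iz_i^\top v\ge r$ for every unit vector $v$.

Since $\tau>\tau^\star$, we can choose $r>\sigma/(1-\sigma)$ with $-\frac12\ln(1-r^2)<\tau$. For large $n$, all these vectors can be sampled. Their convex hull contains the ball of radius $r$, so each state can be written as
$$x_t=\sum_i\lambda_iz_i,\qquad\lambda_i\ge0,\qquad\sum_i\lambda_i=\|x_t\|/r.$$
Apply $u_t=-\sum_i\lambda_iy_i$, a vertex interpolation law in the spirit of [20]. Then $\|A_sx_t+u_t\|\le\sigma\|x_t\|/r$, and hence
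$$\|x_{t+1}\|\le(\sigma+\sigma/r)\|x_t\|,\qquad\|u_t\|\le(M+1)\|x_t\|.$$
As $\sigma+\sigma/r<1$, the cost is bounded independently of $n$. The finitely many remaining $n$ are covered by (14).

(4) By part (2), we may assume $\tau>0$ for the first inequality. Choose $0<\tau_1<\tau_2<\tau$ and $\varepsilon$ as in Section IV-B. By Lemma 4, for large $n$, Algorithm 2 uses at most $T_n$ samples and its error satisfies $\nu(E)\le\tilde\sigma$.

Taking $W=I/n$ gives $\|E\|_F^2\le\tilde\sigma^2n$. Hence $\|E\|_{(k)}\le\tilde\sigma/\sqrt\kappa$, where $\kappa=k/n$. We bound the $k$-th term of $\Gamma(E)$ in three ranges.

- If $\kappa>b$, the term is at most one by (9).
- If $\kappa<\varepsilon$, it is at most $\kappa^{-k}\le e^{n\varepsilon\ln(1/\varepsilon)}$, because $\sigma+\tilde\sigma\le1$ and $\varepsilon<1/e$.
- If $\varepsilon\le\kappa\le b$, put $s=\min\{s_{\tau_1}(\kappa),b\}$. Let $P$ project onto the $k$ leading right singular vectors of $E$, and set
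$$W=\frac skP+\frac{1-s}{n-k}(I-P).$$
The eigenvalues of $nW$ are $s/\kappa\in[1,1/\varepsilon]$ and $(1-s)/(1-\kappa)\in[1-b,1]$. Moreover, $\ln\det(nW)=-n\,\mathrm{kl}(\kappa,s)\ge-2\tau_1n$. Thus $W\in\mathcal W$, and $s\|E\|_{(k)}^2\le\tilde\sigma^2$. The term is at most one if $s=b$, and at most $e^{n\psi(\tilde\sigma,\tau_1)}$ otherwise.

Lemma 2 now gives
$$\limsup\tfrac1n\ln J_n(T_n)\le\max\{\psi(\tilde\sigma,\tau_1),\ \varepsilon\ln(1/\varepsilon)\}.$$
Letting $\varepsilon\to0$ and then $\tau_1\to\tau$ proves the first inequality.

For the second, the objective defining $\psi(\tilde\sigma,\tau)$ is positive only if
$$\kappa\le s_\tau(\kappa)<\frac{\tilde\sigma^2}{(1-\tilde\sigma)^2}<4\sigma^2.$$
For such $\kappa$, it exceeds the objective of $\psi(\sigma,\tau)$ by $2\kappa\ln(1+2\sigma)\le16\sigma^3$. ∎

**Remark 4.** Algorithm 1 needs $O(n^2)$ operations per step, and the experiments in parts (2) and (3) are fixed in advance. Algorithm 2 only establishes what a given number of samples can achieve. It is not computationally efficient.

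## V. Numerical Example

The table evaluates (13). Under Assumptions 1 and 2, $\psi(\sigma,0)$ is the cost exponent for all subexponential data lengths $T\ge n$, and $\tau^\star$ is the data exponent beyond which the cost is bounded.

| $\sigma$ | $0.1$ | $0.2$ | $0.3$ | $0.4$ | $\sigma\to0$ |
|---|---|---|---|---|---|
| $\psi(\sigma,0)$ | $0.0042$ | $0.0192$ | $0.0507$ | $0.1079$ | $\sim\sigma^2/e$ |
| $\tau^\star$ | $0.0062$ | $0.0323$ | $0.1015$ | $0.2939$ | $\sim\sigma^2/2$ |

For a finite instance, take $n=500$, $\sigma=0.4$, $\sigma_0=0$, $k=50$ and $s=1/4$ in Theorem 1. Then $\frac n2\mathrm{kl}(0.1,0.25)>18.1$, so (4) holds for $T=10^7$, and $\sigma+a=1.2$. However these ten million samples are placed, every causal controller lets some consistent system amplify some initial state by at least $1.2^{50}>9000$. If $B=I$ and the scheduling signal is recorded, $500$ samples give contraction by the factor $0.4$ at every step.

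The effect is a high-dimensional one. It is compatible with the good performance reported for the two-state example in [3].

## VI. Conclusion

We derived a lower bound on the cost of every causal data-driven controller for LPV systems with an unknown full-block scheduling signal of norm at most $\sigma<1/2$. Under Assumption 2, it gives the exact cost exponent for subexponential data lengths and the exact data exponent needed for a dimension-free cost. For $0<\tau<\tau^\star$, a gap of at most $16\sigma^3$ remains when $\sigma\le1/5$. Whether $\psi(\sigma,\tau)$ is the exact rate throughout this range is open, as is the sharp behavior for underactuated plants.

Better relaxations and online adaptation cannot remove the exponential growth while keeping the worst-case guarantees of [3]. Doing so requires more prior knowledge, such as structure in the plant or the scheduling signal, or a stochastic model of that signal.
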